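\documentclass[aps,pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{An Unconditional Expressive Advantage of Parameterized Quantum Circuits\\ over Shallow, Sparse, Finite-Precision Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The advantage of parameterized quantum circuits (PQCs) over classical generative neural networks is usually argued from complexity conjectures. We prove an advantage without any conjecture, against networks of any fixed depth and slightly superlinear size. There is a constant-depth PQC on $N$ qubits, with $O(N)$ gates and long-range wiring, that has the following property. For every depth $d$ and every $\delta\in(0,1)$ there is an $\varepsilon>0$ such that, for large $N$, each network of depth $d$ and size $N^{1+\varepsilon}$ is at total variation distance at least $1-2^{-N^{1-\delta}}$ from the output of the circuit. Neurons may have arbitrary fan-in and arbitrary real weights, provided that those with more than $N^{\varepsilon}$ inputs are stochastic binary neurons or have an activation with at most $N^{\varepsilon}$ steps. The bound still holds if the classical model has $N^{1-\delta}$ computationally unrestricted binary units, a prior over $2^{N^{1-\delta}}$ networks, and post-selection on an event of probability $2^{-N^{1-\delta}}$. The separation also survives quantum gate noise at any inverse-polynomial rate. As a consequence, a restricted or deep Boltzmann machine of bounded degree, of any size, needs $\Omega(\log N)$ Gibbs sweeps from a product distribution to imitate the circuit.
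\end{abstract}

\maketitle

\section{Introduction}

Sampling is among the first tasks at which quantum devices are expected to surpass classical ones. Even instantaneous quantum polynomial (IQP) circuits, whose gates commute, cannot be efficiently sampled within a small multiplicative error unless the polynomial hierarchy collapses \cite{BJS}.

In machine learning this becomes a question about expressive power: which distributions can a model of a given size generate? Du, Hsieh, Liu and Tao \cite{Du} studied it for multilayer parameterized quantum circuits (MPQCs), which repeat one simple block of gates. They embedded IQP circuits in MPQCs and inferred an advantage over classical generative neural networks. They also proposed post-selection and Bayesian priors as ways to enlarge a generative model. Their separation inherits two features of the IQP theorem. It rests on a conjecture, and it does not exclude a network that is merely close in total variation distance or in log-likelihood.

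Unconditional separations are known for shallow circuits. Those of Bravyi, Gosset and K\"onig \cite{BGK} and their successors \cite{BKST,OSMH} concern tasks with an input. A generative model has no input and may use its randomness as it pleases, so these results do not apply to it. Bene Watts and Parham \cite{BWP} obtained an input-free separation from bounded fan-in circuits with a limited number of random bits. Grier, Kane, Morris, Ostuni and Wu \cite{GKMOW} gave a geometrically local quantum circuit whose output is at distance $1-e^{-\Omega(N)}$ from that of every constant-depth circuit of bounded fan-in. Other unconditional results treat Bayesian networks and hidden Markov models \cite{Gao}, and diffusion language models with $\mathsf{GC}^0$ denoisers, sublinear workspace and sublinearly many revisions \cite{ADKS}. None of these works covers a multilayer network of ordinary neurons, each of which forms a weighted sum of many inputs.

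This leaves two questions. (1) Can a shallow PQC be proved to outperform such networks, when they are deeper and larger than the circuit? (2) Does the advantage remain when the classical model is given priors and post-selection, and when the quantum circuit is noisy?

We answer both for finite-precision networks of fixed depth and size $N^{1+\varepsilon}$, with inverse-polynomial noise in the second question. The quantum model is a four-block MPQC, equivalent to a constant-depth IQP circuit. Its samples differ from those of the network in more than $N^{1-\delta}$ positions under any coupling, except with exponentially small probability. The network also loses $N^{1-\delta}$ bits of log-likelihood per sample. Here $\delta>0$ is arbitrary, and $\varepsilon$ depends on $\delta$ and on the depth. To our knowledge, no input-free separation of constant-depth quantum circuits from multilayer threshold networks of superlinear size was known before.

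Several ingredients are borrowed. The circuit is made of copies of the parity-halving construction of Bene Watts, Kothari, Schaeffer and Tal \cite{BKST}, which plays Mermin's game \cite{Mermin} on a cat state with random bit flips. Making the questions of such a game part of the sample follows \cite{BWP,GKMOW}. Viola \cite{Viola}, building on \cite{LV}, reduced a sampler to one whose random bits flip disjoint blocks of outputs, and used hypercontractivity to preserve entropy along the way. Our removal of threshold layers adapts the method of Chen, Santhanam and Srinivasan \cite{CSS}, which descends from \cite{IPS}.

We add two things. First, a sampler could evade a single game by changing its questions in pairs. We share every question among three games, according to a sparse code, so that each small change of the questions has odd size in some game. Second, we remove layers with a failure probability of $2^{-N^{1-\delta}}$ or less. This accuracy pays for priors, post-selection and noise.

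The result has limits. The wiring is not geometrically local, and it is obtained by a random choice. The exponent $\varepsilon$ decreases exponentially with the depth, which is unavoidable for our distribution. We prove nothing about networks of arbitrary polynomial size, or about the equilibrium distributions of general Boltzmann machines.

\section{Definitions and Preliminaries}

Logarithms have base two. We write $|x|$ for Hamming weight, $d_H$ for Hamming distance, and $\mu$ for the uniform measure on a Boolean cube.

\subsection{Classical Generative Networks}

A \emph{network of resolution $Q$} is a directed acyclic graph. Each node is either a \emph{latent bit} or a \emph{unit}. The latent bits are independent and fair. A unit produces a real value from the values $y_i$ of its predecessors, and is of one of four kinds.
\begin{enumerate}
\item A \emph{neuron} outputs $\varphi(\sum_i w_iy_i)$, where $\varphi$ is constant on each of at most $Q$ intervals that partition $\mathbb R$.
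\item A \emph{stochastic neuron} uses fresh randomness to output $1$ with probability $\varphi(\sum_iw_iy_i)$, and $0$ otherwise. Here $\varphi:\mathbb R\to[0,1]$ is nondecreasing.
\item A \emph{narrow unit} outputs any real function of at most $Q$ predecessors.
\item A \emph{free unit} outputs one bit, which is any randomized function of all earlier nodes in a fixed topological order.
\end{enumerate}
Each output bit is a Boolean function of the value of one node. The \emph{size} is the number of nodes plus the number of connections. The \emph{depth} is the largest number of units on a directed path. Connections into free units count toward neither.

Neurons of both kinds have unrestricted fan-in and real weights. If a neuron computes its weighted sum exactly and rounds it to $b$ bits, it has resolution $2^b$, whatever activation follows. Unrounded activations on few inputs, products of two values, and discretized Gaussian latent variables are narrow units. A Gibbs update in a Boltzmann machine is a stochastic neuron.

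A \emph{$t$-assisted generator} draws one of at most $2^t$ networks from an arbitrary prior, each having at most $t$ free units. It runs that network and post-selects on an arbitrary event of probability at least $2^{-t}$. Its depth, size and resolution are the largest among its networks.

A \emph{basic network} has only latent bits, narrow units, and \emph{threshold units} $\mathbf 1[\sum_iw_iy_i\ge\theta]$. Its output is a deterministic function $G(r)$ of the latent bits $r$.

\subsection{Parameterized Quantum Circuits}

An MPQC \cite{Du} applies to $\ket0^{\otimes N}$ a sequence of blocks with the same layout and measures all qubits. Each of our blocks consists of a tunable gate on every qubit, followed by a fixed collection of at most $N$ CNOT gates between arbitrary pairs. An IQP circuit has the form $H^{\otimes N}U_ZH^{\otimes N}$ with $U_Z$ diagonal. We use $T=\mathrm{diag}(1,e^{i\pi/4})$, $CZ=\mathrm{diag}(1,1,1,-1)$ and $CS=\mathrm{diag}(1,1,1,i)$.

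\subsection{Probabilistic Tools}

The following facts are standard.

\begin{prop}\label{tools}
\begin{enumerate}
\item[(a)] (Small-set expansion \cite{OD}.) Let $r$ be uniform, and obtain $r'$ by resampling each bit independently with probability $\pi$. For every set $A$,
\[\Pr[r,r'\in A]\le\mu(A)^{2/(2-\pi)}\le\mu(A)^{1+\pi/2}.\]
\item[(b)] (Bounded differences \cite{McD}.) Suppose a function of at most $M$ independent variables changes by at most $c$ when one variable changes. It exceeds its mean by $a$ or more with probability at most $\exp(-2a^2/(Mc^2))$.
\item[(c)] (Hoeffding.) For independent fair signs $\xi_i$ and $w\ne0$, $\Pr[\sum_iw_i\xi_i\ge\lambda\|w\|_2]\le e^{-\lambda^2/2}$.
\item[(d)] (Erd\H{o}s \cite{Erdos}.) A randomly signed sum of $\nu$ reals, each of absolute value at least $\sigma/2>0$, lies in a given open interval of length $\sigma$ with probability at most $2^{-\nu}\binom{\nu}{\lfloor\nu/2\rfloor}\le(\nu+1)^{-1/2}$.
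\item[(e)] (Tur\'an.) A directed graph with $v$ vertices and out-degrees at most $\Delta$ has at least $v/(2\Delta+1)$ vertices with no arc between them.
\end{enumerate}
\end{prop}

The next statement says that a threshold unit is usually almost constant once most of its inputs are fixed. It is a version of the anti-concentration lemma of \cite{CSS}. We prove it using random partitions, as in \cite{Peres}.

\begin{prop}\label{anti}
Fix reals $w_i$ and $\theta$. Give each index $i$ an independent fair sign $\xi_i$ and an independent uniform class in $\{1,\dots,L\}$. Call the indices of class $1$ live, and put
\[\sigma^2=\sum_{i\ \rm live}w_i^2,\qquad h=\sum_{i\ \rm not\ live}w_i\xi_i-\theta .\]
For $\lambda\ge1$, $\Pr[\sigma>0\text{ and }|h|\le\lambda\sigma]\le14\lambda/\sqrt L$.
\end{prop}

\begin{proof}
By symmetry we may first fix the partition into classes and then choose the live class uniformly. Order the classes by the norms $\sigma_1\ge\dots\ge\sigma_L$ of their weights, and let $W_a$ be the signed sum over class $a$. Then $W_a$ is symmetric, $\E W_a^2=\sigma_a^2$ and $\E W_a^4\le3\sigma_a^4$. The Paley--Zygmund inequality gives $\Pr[|W_a|\ge\sigma_a/2]\ge3/16$.

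Suppose that class $j$ is live and $\sigma_j>0$. Let $\nu$ count the $a<j$ with $|W_a|\ge\sigma_j/2$. It dominates a binomial variable with parameters $j-1$ and $3/16$, so $\E(\nu+1)^{-1}\le16/(3j)$.

Condition on all $|W_a|$ and on the signs of all sums except these $\nu$. The interval $[-\lambda\sigma_j,\lambda\sigma_j]$ is covered by at most $3\lambda$ open intervals of length $\sigma_j$. By Proposition~\ref{tools}(d) and Jensen's inequality, $h$ lies in it with probability at most $3\lambda\sqrt{16/(3j)}$. Averaging over $j$, with $\sum_{j\le L}j^{-1/2}\le2\sqrt L$, gives the claim.
\end{proof}

\section{Expressive Power of Constant-Depth Parameterized Quantum Circuits}

Fix an integer $d\ge1$ and a real $\delta\in(0,1)$, and set
\begin{equation}
\varepsilon=\delta\cdot10^{-4d-2},\qquad t=N^{1-\delta}.
\end{equation}
The constants have not been optimized. Our main result is the following.

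\begin{thm}\label{main}
There are distributions $p_N$ on $\{0,1\}^N$, independent of $d$ and $\delta$, with these properties. Each $p_N$ is generated exactly by a four-block MPQC of constant depth, and also by an IQP circuit with five layers of two-qubit gates. If $N$ is large enough in terms of $d$ and $\delta$, and $q$ is the output distribution of a $t$-assisted generator of depth at most $d$, size at most $N^{1+\varepsilon}$ and resolution at most $N^\varepsilon$, then:
\begin{enumerate}
\item[(i)] Every coupling of $P\sim p_N$ and $Y\sim q$ satisfies $\Pr[d_H(P,Y)\le t]\le2^{-t}$. In particular, the total variation distance is at least $1-2^{-t}$.
\item[(ii)] $D_{\rm KL}(p_N\|q)\ge t$.
\end{enumerate}
\end{thm}

The circuit is constructed in Section~\ref{circuit}. The lower bound comes from the following statement about basic networks, which is proved in Section~\ref{layers}.

\begin{thm}\label{list}
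Let $N$ be large enough. Let $Y$ be a random $N$-bit string and $r$ a string of fair bits on the same probability space. Suppose there is a list of at most $2^{N^{1-3\delta/4}}$ basic networks, each of depth at most $2d$, size at most $N^{1+3\varepsilon}$ and resolution at most $N^\varepsilon$, such that $Y=G(r)$ for some listed $G$, except with probability $2^{-4t}$. Then (i) and (ii) hold for the law $q$ of $Y$ conditioned on any event of probability at least $2^{-t}$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{main}, parts (i) and (ii)]
Let $Y$ be the output before post-selection. We construct a list for Theorem~\ref{list}.

Let $B$ be the least power of two that is at least $2N^{1+\varepsilon}$. Give each stochastic neuron a uniform $j\in\{0,\dots,B-1\}$, made of $\log B$ new latent bits, and a uniform $\eta\in[0,1)$. When its weighted sum is $h$, let it fire if $(j+\eta)/B<\varphi(h)$. This has the right probability.

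The \emph{rounded rule} fires if $j/B<\varphi(h)$. Call the neuron \emph{exceptional} if the two rules disagree. This requires $j=\lfloor B\varphi(h)\rfloor$, so it has probability at most $1/B$ given all earlier randomness. An exceptional neuron outputs $0$. By a union bound, $4t$ or more neurons are exceptional with probability at most
\[(N^{1+\varepsilon}/B)^{\lceil4t\rceil}\le2^{-4t}.\]

For each other run, record the chosen network, the values of its free units and the set of exceptional neurons. There are $2^{O(t\log N)}\le2^{N^{1-3\delta/4}}$ records. Given a record, replace the free units and exceptional neurons by their constant values, and use the rounded rule at the other stochastic neurons. By induction along the topological order, this deterministic network reproduces every run with that record.

It remains to make the network basic. Only finitely many weighted sums occur in actual runs, so on these values strict thresholds can be replaced by non-strict ones. Since $\varphi$ is nondecreasing, the rounded rule then reads $h\ge\theta(j)$ for some real function $\theta$. It is one threshold unit, fed by a narrow unit that computes $\theta(j)$. A neuron with at most $N^\varepsilon$ steps becomes fewer than $N^\varepsilon$ threshold units followed by one narrow unit. The depth at most doubles, and the size is $O(N^{1+2\varepsilon})\le N^{1+3\varepsilon}$.
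\end{proof}

\subsection{Layout of the Circuit}\label{circuit}

The circuit is a disjoint union of \emph{components}. A component has integer parameters $m\ge7$ and $\ell\ge5$. Put
\[s=\ell^2,\qquad n=s^m .\]
Its wiring is given by a sparse parity-check code, found by the usual probabilistic argument (compare \cite{MST}).

\begin{prop}\label{code}
There are three partitions of $\{1,\dots,n\}$ into cells of size $s$ such that every nonempty set of at most $s$ indices meets some cell in an odd number of indices.
\end{prop}

\begin{proof}
Choose the partitions independently and uniformly. Only sets of even size $j\le s$ can fail. If such a set meets all cells of one partition evenly, it has a perfect matching with each pair inside a cell. There are at most $j^{j/2}$ matchings, and each has this property with probability at most $(2s/n)^{j/2}$. Summing over even $j$ from $2$ to $s$ bounds the failure probability by
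\[\sum_jn^j\Big(\frac{2s^2}{n}\Big)^{3j/2}\le\sum_j\Big(\frac8s\Big)^{j/2}\le\frac8{s-8}<1 .\qedhere\]
\end{proof}

Arrange the indices of each of the $3n/s$ cells on an $\ell\times\ell$ grid. For a cell $V$ and $e\in\{0,1\}^V$, let $\partial e$ assign to each grid edge the XOR of $e$ at its two ends.

The \emph{control} qubits are $a_v$, one for each index $v$, and $u^V_v$, one for each cell $V$ and each $v\in V$. There are three kinds of \emph{target} qubits:
\begin{itemize}
\item $b_v$ receives a CNOT from $a_v$.
\item $c^V_v$ receives CNOTs from $a_v$ and $u^V_v$.
\item $g^V_{vv'}$, for each grid edge $vv'$ of $V$, receives CNOTs from $u^V_v$ and $u^V_{v'}$.
\end{itemize}
Let $\mathcal C$ be the product of these CNOTs. They commute, so $\mathcal C^2=I$. There are fewer than $6n$ grid edges, hence fewer than $14n$ qubits and $19n$ CNOTs. The CNOT graph is bipartite with degree at most five, so $\mathcal C$ has depth at most five.

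Each of the four blocks ends with $\mathcal C$. Their single-qubit gates are as follows, with the identity on all qubits not mentioned.
\begin{enumerate}
\item $T^3H$ on each $a$, $TH$ on each $u$, and $H$ on each $b$ and $g$.
\item $T^\dagger$ on each $c$, and $H$ on each $b$ and $g$.
\item $H$ on each $a$ and $u$.
\item None.
\end{enumerate}
Denote the outcomes on $b,a,g,u$ by $x,x',y,z$, respectively. When $y^V=\partial e$, put
\begin{equation}\label{Phi}
\Phi_V=\sum_{v\in V}x_v(1-2e_v)+2|z^V|\pmod4 .
\end{equation}
We say that $(x,y,z)$ is \emph{valid at $V$} if $y^V=\partial e$ for some $e$ and $\Phi_V\ne2$. The only other choice of $e$ is its complement, which negates $\Phi_V$, so this is well defined. A triple is \emph{valid} if it is valid at every cell.

\begin{prop}\label{law}
The outcomes $x,x'$ and the $y^V$ are independent. The strings $x,x'$ are uniform, and $y^V$ is uniform on the image of $\partial$. Given these, the probability of $z$ is proportional to $\prod_V|1+i^{\Phi_V}|^2$. In particular, the output is always valid.
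\end{prop}

\begin{proof}
During the first $\mathcal C$, the qubits $b$ and $g$ are in the state $\ket+$ and are unaffected, while $c^V_v$ receives $a_v\oplus u^V_v$. The second $\mathcal C$ erases $c$ and writes $b=a$ and $g=\partial u$. Each index lies in three cells, and $a+u-(a\oplus u)=2au$ for bits $a,u$. Thus the state after two blocks is proportional to
\begin{equation}\label{state}
\sum_{a,u}i^{\sum_V\sum_{v\in V}a_vu_v^V}\ket{a,u}\ket a_b\ket{\partial u}_g\ket0_c .
\end{equation}
The last two copies of $\mathcal C$ cancel. So the amplitude of $(x,x',y,z)$ is proportional to
\[(-1)^{x\cdot x'}\prod_V\ \sum_{e:\,\partial e=y^V}i^{\sum_{v\in V}x_ve_v}(-1)^{z^V\cdot e}.\]
Each sum is either empty or has two terms of modulus one whose ratio is $i^{\Phi_V}$. Finally, the average of $|1+i^{\Phi_V}|^2$ over $z^V$ equals $2$ for all $x$ and $e$.
\end{proof}

By Eq.~(\ref{state}), the same final state is prepared by an IQP circuit. Its diagonal part has a $CS$ between $a_v$ and $u^V_v$, and a $CZ$ in place of each CNOT into a qubit $b$ or $g$. This graph is again bipartite with degree at most five, so five layers suffice.

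We now define $p_N$. For each $m\ge7$, let $\ell$ be the largest integer with $19\ell^{2m}\le N/m^2$, and include a component with parameters $m,\ell$ if $\ell\ge5$. Leave the other qubits in $\ket0$. Since $\sum_{m\ge7}m^{-2}<1$, this uses at most $N$ qubits and at most $N$ CNOTs per block. This proves the first part of Theorem~\ref{main}. For each fixed $m$ we have $n=\Theta(N)$.

\subsection{Networks of Depth Zero}

Fix one component, and consider basic networks that output a triple $(x,y,z)$. The triple has at most $10n$ bits. Call a set $E$ of latent strings \emph{$k$-admissible} for a network if
\begin{itemize}
\item the output is valid for every $r\in E$, and
\item for each $x$, the \emph{fiber} of all $r\in E$ that produce this $x$ has measure at most $2^{-k}$.
\end{itemize}
For given $S$ and $Q$, let $\beta_j(k)$ be the supremum of $\mu(E)$ over $k$-admissible sets of basic networks of depth at most $j$, size at most $S$ and resolution at most $Q$. It is nonincreasing in $k$.

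\begin{thm}\label{zero}
If $s$ exceeds an absolute constant, then $\beta_0(n/s^{1/4})\le2^{-n/s^2}$.
\end{thm}

\begin{proof}
Put $k=n/s^{1/4}$ and $w=40s^{1/4}$. We may assume $w<\ell$. At depth zero, each output bit depends on at most one latent bit. So each latent bit flips a fixed set of outputs, its \emph{flip set}, and these sets are disjoint.

If at most $k/2$ flip sets meet the coordinates of $x$, then $x$ takes at most $2^{k/2}$ values. In that case $\mu(E)\le2^{-k/2}$, and we are done. Otherwise, at most $10n/w=k/4$ flip sets have more than $w$ elements. Hence at least $k/4$ flip sets meet $x$ and have at most $w$ elements. Using Proposition~\ref{code}, assign each of them to a cell in which it flips an odd number of bits of $x$.

Call a cell \emph{rich} if it is assigned at least $3(2w^2+1)$ flip sets. The other cells together receive $O(n/\sqrt s)\le k/8$ flip sets. No cell receives more than $s$. Therefore at least $k/(8s)$ cells are rich.

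\emph{Claim.} Each rich cell $V$ has three assigned latent bits such that, however the other latent bits are fixed, one of their eight settings is invalid at $V$.

We first note a property of the grid. If $|\partial e|\le w$, then $e$ or its complement has weight at most $w^2$. Indeed, $e$ is nonconstant on at most $w$ rows and at most $w$ columns. Since $w<\ell$, constant rows and constant columns both exist. They cross, so they all carry the same value. The other value occurs only where a nonconstant row meets a nonconstant column.

For the $j$th flip set assigned to $V$, let $X_j\subseteq V$ be the positions where it flips $x$. These sets are disjoint and have odd size. If its change to $y^V$ lies in the image of $\partial$, write that change as $\partial\mathbf 1_{U_j}$ with $|U_j|\le w^2$. Otherwise put $U_j=\emptyset$. Draw an arc from $j$ to $j'\ne j$ when $U_j$ meets $X_{j'}$. The out-degrees are at most $w^2$. By Proposition~\ref{tools}(e) there are three flip sets, numbered $1,2,3$, such that
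\begin{equation}\label{apart}
U_j\cap X_{j'}=\emptyset\qquad(j\ne j').
\end{equation}

Let $\tau\in\{0,1\}^3$ be their latent bits, fix the others, and suppose that all eight outputs are valid at $V$. Then all three changes to $y^V$ lie in the image of $\partial$. So $y^V(\tau)=\partial e(\tau)$, where
\[e(\tau)=e(0)\oplus\tau_1\mathbf 1_{U_1}\oplus\tau_2\mathbf 1_{U_2}\oplus\tau_3\mathbf 1_{U_3}.\]
Consider the terms of Eq.~(\ref{Phi}). For $v\in X_j$, the term $x_v(1-2e_v)$ depends only on $\tau_j$, by Eq.~(\ref{apart}), and so is affine in $\tau_j$. For every other $v$, the bit $x_v$ is constant. Twice an XOR of bits equals twice their sum modulo $4$, so $2e_v$ and $2|z^V|$ are affine in $\tau$ modulo $4$. Hence
\[\Phi_V(\tau)=\gamma_0+\gamma_1\tau_1+\gamma_2\tau_2+\gamma_3\tau_3\pmod4 .\]
Modulo $2$ we have $\Phi_V=\sum_{v\in V}x_v$. Since each $|X_j|$ is odd, each of $\gamma_1,\gamma_2,\gamma_3$ is $\pm1$ modulo $4$. The subset sums of three numbers $\pm1$ are four consecutive integers. So $\Phi_V(\tau)=2$ for some $\tau$. This contradiction proves the claim.

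Each output bit affects validity at no more than three cells. The three latent bits chosen for a rich cell therefore affect at most $9w$ cells. By Proposition~\ref{tools}(e) we can select
\[\frac{k}{8s(18w+1)}=\Omega(n/s^{3/2})\]
rich cells so that the triple of each affects no other selected cell. In particular, these triples are disjoint.

Fix all latent bits outside the selected triples. The events of being valid at the selected cells are now independent, and each has probability at most $7/8$. Thus $\mu(E)\le(7/8)^{\Omega(n/s^{3/2})}\le2^{-n/s^2}$.
\end{proof}

\subsection{Networks of Constant Depth}\label{layers}

The next theorem removes one layer while keeping the error exponentially small.

\begin{thm}\label{step}
There is an absolute constant $R_0$ with the following property. Let $j\ge1$, let $R\ge\max\{R_0,Q,\log S\}$ be an integer, and let $\Lambda\ge R^{14}$ satisfy $2\Lambda^7\le S$. If $\beta_{j-1}(S/R^{14})\le2^{-S/\Lambda}$, then $\beta_j(S/R)\le2^{-S/\Lambda^7}$.
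\end{thm}

\begin{proof}
Put
\[k=S/R,\quad L=R^{12},\quad f=R^{10},\quad F=\Lambda^2 .\]
Let $E$ be $k$-admissible for a basic network of depth at most $j$.

At most $k/2$ latent bits have more than $2R$ outgoing connections. It suffices to bound the relative measure of $E$ for each setting of those bits. We may therefore assume that every latent bit has at most $2R$ outgoing connections and that $E$ is $(k/2)$-admissible.

Choose $r$ uniformly, and independently give each latent bit a uniform class in $\{1,\dots,L\}$. The bits of class $1$ are \emph{live}. Let $C$ be the subcube of strings that agree with $r$ on the other bits, and let $\mu_C$ be its uniform measure. Given $C$, the point $r$ is uniform in $C$. We exclude three unlikely events.

\emph{Loss of entropy.} Let $A$ be a fiber of $E$. Proposition~\ref{tools}(a) gives
\[\E[\mathbf 1_A(r)\mu_C(A)]\le\mu(A)^{1+1/(2L)}\le\mu(A)\,2^{-k/(4L)}.\]
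Apply Markov's inequality and sum over the fibers. The probability that $r$ lies in a fiber with $\mu_C(A)>2^{-k/(8L)}$ is at most
\begin{equation}\label{e1}
2^{-k/(8L)}.
\end{equation}

\emph{Too many connections into bad units.} A \emph{bottom unit} is one whose predecessors are all latent bits. Call it \emph{small} if its fan-in is at most $f$, \emph{large} if its fan-in exceeds $F$, and \emph{medium} otherwise. Narrow bottom units are small, so medium and large units are threshold units.

A small unit is \emph{bad} if it has at least two live inputs. For a medium unit, write its inputs as signs and define $\sigma$ and $h$ as in Proposition~\ref{anti}. It is \emph{bad} if $\sigma>0$ and $|h|\le R\sigma$, which has probability at most $14R^{-5}$. Let $Z$ count the connections from live bits into bad units. It is determined by $C$.

Small units contribute at most $Sf/L^2=k/(LR)$ to $\E Z$. If a medium unit has fan-in $g$ and $\nu$ live inputs, then
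\[\E\nu^2\le(g/L)^2+g/L\le2R^2(g/L)^2 .\]
By Cauchy--Schwarz it contributes at most $6R^{-3/2}g/L$. Summing over the units gives
\[\E Z\le\frac{7k}{L\sqrt R}\le\frac k{32L}.\]
Changing the class and value of one latent bit changes $Z$ by at most $2RF$. There are at most $S$ latent bits, so Proposition~\ref{tools}(b) yields
\begin{equation}\label{e2}
\Pr\Big[Z\ge\frac k{16L}\Big]\le\exp\Big(-\frac S{2048R^{28}F^2}\Big).
\end{equation}

\emph{Too many deviating units.} A medium unit that is not bad \emph{deviates} if its value at $r$ differs from $\mathbf 1[h\ge0]$. By Proposition~\ref{tools}(c), this has probability at most $e^{-R^2/2}$. The number $Z'$ of deviating units thus has mean at most $Se^{-R^2/2}\le1$. One latent bit changes $Z'$ by at most $2R$. Since $S/F\ge2$,
\begin{equation}\label{e3}
\Pr[Z'\ge S/F]\le\exp\Big(-\frac S{8R^2F^2}\Big).
\end{equation}

\emph{Removing the bottom layer.} Fix $C$ with $Z<k/(16L)$. Let $E_C$ consist of the points of $E\cap C$ at which $Z'<S/F$ and whose fiber satisfies $\mu_C(A)\le2^{-k/(8L)}$. Fix the live inputs of all bad units in any way, obtaining a subcube $C'$. Each fiber of $E_C\cap C'$ has relative measure at most $2^{-k/(16L)}$ in $C'$, and $k/(16L)\ge S/R^{14}$.

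Split $E_C\cap C'$ according to the values of the large units and the set of deviating units. There are at most $S/F$ large units. Since $\Lambda\ge R^{14}$ and $R\ge\log S$, the number of parts is at most
\[2^{S/F}(S+1)^{S/F}\le2^{S/(2\Lambda)}.\]
On one part, all bad, medium and large units take constant values. Replace them by those constants. Every other bottom unit depends on at most one of the latent bits that remain unfixed in $C'$.

A real function of one bit is affine. Each bottom unit can therefore be absorbed into the threshold units, narrow units and output bits that read it. This gives a basic network on $C'$ of depth at most $j-1$, with no increase in size or resolution. It agrees with the original network on the part in question. That part is thus $(S/R^{14})$-admissible for the new network, and has relative measure at most $2^{-S/\Lambda}$. Summing over parts and averaging over $C'$ gives
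\begin{equation}\label{e4}
\mu_C(E_C)\le2^{-S/(2\Lambda)}.
\end{equation}

It follows that $\mu(E)$ is at most the sum of the four bounds (\ref{e1})--(\ref{e4}). Because $R^{28}\le\Lambda^2$, each is at most $2^{-S/(2048\Lambda^6)}\le2^{-2S/\Lambda^7}$. Because $S/\Lambda^7\ge2$, their sum is at most $2^{-S/\Lambda^7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{list}]
Put $D=2d$, and use the component with
\[m=\lceil6\cdot7^D/\delta\rceil\le7^{D+1}/\delta .\]
Set
\[R=\big\lfloor s^{1/(4\cdot14^D)}\big\rfloor,\quad S=nR/2,\quad \Lambda_j=s^{3\cdot7^j},\]
and $Q=N^\varepsilon$. We have $n=\Theta(N)$ and
\[\frac1{4m\,14^D}\ge\frac\delta{28\cdot98^D}>3\varepsilon .\]
For large $N$, therefore, $S\ge N^{1+3\varepsilon}$ and $R\ge\max\{R_0,Q,\log S\}$. Also $n\le S\le ns$ and $\Lambda_D\le n^{\delta/2}$.

We claim that
\[\beta_j\big(S/R^{14^{D-j}}\big)\le2^{-S/\Lambda_j}\qquad(0\le j\le D).\]
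For $j=0$ this follows from Theorem~\ref{zero}, since $S/R^{14^D}\ge n/s^{1/4}$ and $n/s^2\ge S/s^3$. For $j\ge1$, apply Theorem~\ref{step} with $R^{14^{D-j}}$ and $\Lambda_{j-1}$ in place of $R$ and $\Lambda$. Its conditions hold because $R^{14^D}\le s^{1/4}\le\Lambda_{j-1}$ and $2\Lambda_{j-1}^7=2\Lambda_j\le S$. The case $j=D$ gives
\begin{equation}\label{final}
\beta_D(n/2)\le2^{-n^{1-\delta/2}}.
\end{equation}

Enlarge the list by negating at most $t$ outputs of each network in all possible ways. Its new length satisfies $J\le2^{2N^{1-3\delta/4}}$. Call a value of $x$ \emph{heavy} if some network on the enlarged list produces it, in the chosen component, with probability above $2^{-n/2}$. At most $J2^{n/2}$ values are heavy.

Let $\mathcal T$ be the set of $N$-bit strings whose triple in this component is valid and whose $x$ is not heavy. By Proposition~\ref{law},
\begin{equation}\label{pT}
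p_N(\mathcal T)\ge1-J2^{-n/2}\ge1-2^{-2t}.
\end{equation}
For each $G$ on the enlarged list, $G^{-1}(\mathcal T)$ is $(n/2)$-admissible. If $Y$ is the output of a network on the original list and $d_H(Y,\mathcal T)\le t$, then $r$ lies in one of these sets. By Eq.~(\ref{final}),
\[\Pr[d_H(Y,\mathcal T)\le t]\le2^{-4t}+J2^{-n^{1-\delta/2}}\le2^{-3t}.\]
After post-selection this probability is at most $2^{-2t}$.

Together with Eq.~(\ref{pT}), this gives $\Pr[d_H(P,Y)\le t]\le2^{1-2t}\le2^{-t}$ under any coupling, which is (i). For (ii), apply the data-processing inequality to the indicator of $\mathcal T$:
\[D_{\rm KL}(p_N\|q)\ge p_N(\mathcal T)\log\frac1{q(\mathcal T)}-1\ge t .\qedhere\]
\end{proof}

\section{Consequences and Limits of the Separation}

\subsection{Boltzmann Machines}

A restricted or deep Boltzmann machine is bipartite, with its even layers on one side and its odd layers on the other. Samples are normally drawn by block Gibbs sampling. A \emph{half-sweep} resamples all units on one side from their logistic conditional distributions.

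\begin{cor}
Start such a machine, with $N$ visible units and arbitrary real weights, from a product distribution. For large $N$, the distribution $q$ of its visible units satisfies (i) and (ii) of Theorem~\ref{main} in each of the following cases.
\begin{enumerate}
\item[(a)] The machine has at most $N^{1+\varepsilon}/d$ units and edges in total, and performs at most $d-1$ half-sweeps.
\item[(b)] The machine has any size, has degree at most $\Delta\ge2$, and performs $g$ half-sweeps, where $\Delta^{g+1}\le N^{\varepsilon/2}$ and $\varepsilon=10^{-6}\delta$.
\end{enumerate}
\end{cor}

\begin{proof}
Unroll the sampler into a network of stochastic neurons. In case (a), it has depth at most $d$ and size at most $N^{1+\varepsilon}$, so Theorem~\ref{main} applies.

In case (b), each output is influenced by at most $\Delta^{g+1}$ stochastic neurons. Discard those that influence no output, and form the list as in the proof of Theorem~\ref{main}. Each output of a listed network depends on $O(N^{\varepsilon/2}\log N)\le N^\varepsilon$ latent bits. The network can thus be rewritten as one layer of narrow units, of size $O(N^{1+\varepsilon})$. Apply Theorem~\ref{list} with $d=1$.
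\end{proof}

A machine of bounded degree therefore needs $\Omega(\log N)$ sweeps to reproduce what the circuit generates in constant depth.

\subsection{Noisy Quantum Circuits}

\begin{cor}
Suppose that each preparation, gate and measurement of the MPQC is independently replaced, with probability at most $N^{-2\delta}$, by an arbitrary operation on the same qubits. The noisy output is at total variation distance $1-2^{-\Omega(t)}$ from every $q$ in Theorem~\ref{main}.
\end{cor}

\begin{proof}
Each of the $O(N)$ locations has $O(1)$ outputs in its forward light cone. By the Chernoff bound, the light cones of the faults cover at most $t$ outputs, except with probability $2^{-\Omega(t)}$.

Given the faults, the remaining outputs have their ideal joint law. Complete them to a sample $P\sim p_N$ using the ideal conditional law. Then $P$ is within distance $t$ of the noisy sample, except with probability $2^{-\Omega(t)}$. Combine this with any coupling of the noisy sample and $Y\sim q$. By Theorem~\ref{main}(i), those two samples coincide with probability at most $2^{-t}+2^{-\Omega(t)}$.
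\end{proof}

Since $\delta$ is arbitrary, this covers every inverse-polynomial error rate, without error correction.

\subsection{Necessity of the Restrictions}

By Proposition~\ref{law}, a component can be sampled classically as follows. Choose $x,x',z$ uniformly, choose a uniform $e$ for each cell, and put $y^V=\partial e$. Then flip one fixed bit of $z^V$ in each cell where $\Phi_V=2$. Apart from the tests $\Phi_V=2$, this takes constant depth, constant resolution and linear size. The tests can be implemented in three ways.

First, each test can be one free unit. The number of cells is $\sum_m3n/s=o(N)$, since $n\le N/m^2$ and $s\to\infty$ for each fixed $m$. So the allowance $N^{1-\delta}$ for free units cannot be raised to a constant fraction of $N$.

Second, narrow units can compute the terms of Eq.~(\ref{Phi}), and each test can be one neuron with $O(s)\le O(N^{1/7})$ steps. So some limit on the resolution is needed.

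Third, after the terms are written in unary modulo $4$, each test is a symmetric function of $3s$ bits. For large fixed $d$, such functions have threshold circuits of depth $d$ with $O(s^{1+2^{-\Omega(d)}})$ wires \cite{BBL}. Together with Theorem~\ref{main}, this shows that the least size of a constant-resolution, depth-$d$ network without free units that generates $p_N$ is $N^{1+2^{-\Theta(d)}}$.

\section{Conclusion and Discussion}

A four-block MPQC generates a distribution that no finite-precision neural network of fixed depth $d$ and size $N^{1+\varepsilon}$ can approximate, where $\varepsilon>0$ decreases exponentially with $d$. The proof uses no complexity assumption and no bound on the weights. The gap is nearly extensive, both in Hamming distance and in log-likelihood. It persists when the classical model has $N^{1-\delta}$ bits each of prior, unrestricted computation and post-selection, and when the quantum gates fail at an inverse-polynomial rate.

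Our distribution is easy for deeper or larger classical models, so a different construction would be needed against networks of arbitrary polynomial size. Nearer questions are whether the wiring can be made explicit or geometrically local, whether a constant noise rate can be tolerated, and whether some shallow PQC also defeats near-linear-size networks with unrounded wide neurons.

\end{document}
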